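\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\lex}{\preceq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Solution Uniqueness of Piecewise Analytic Optimization Problems: Finite Dual Certificates and Polynomial-Time Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mousavi and Shen characterized the unique minimizers of convex piecewise affine problems with polyhedral constraints by a rank condition and a finite linear system in dual variables. We prove that a criterion of this form holds whenever the objective and the constraints are quasiconvex and piecewise real analytic. The pieces may be nonconvex and may meet along curved surfaces, there may be any number of nonlinear constraints, and no constraint qualification is assumed. The main step is to show that the descent cones of such functions are exactly the cones defined by finitely many lexicographic linear inequalities. No criterion of this form exists for general $C^\infty$ or semialgebraic convex functions. For piecewise polynomial problems with rational data, we show that uniqueness of a given point can be decided exactly, in polynomial time, from function values alone, however many pieces there are.
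\end{abstract}

\section{Introduction}

Solution uniqueness is a basic question in sparse recovery, because the $\ell_1$-norm and most of its relatives are not strictly convex. For basis pursuit, a given vector is the only solution exactly when a submatrix has full column rank and a strict dual certificate exists \cite{ZYC}. Gilbert \cite{Gilbert} extended this to polyhedral gauges. Mousavi and Shen \cite[Theorem 3.1]{MS} treated the minimization of any convex piecewise affine (PA) function $g$ subject to $Ax=y$ and $Cx\ge d$. They proved that a feasible $x^*$ is the unique minimizer if and only if
\begin{equation}\label{eq:MS}
\begin{bmatrix}A\\ C_{\alpha\bullet}\\ W\end{bmatrix}\text{ has full column rank, and }\ A^Tz-C_{\alpha\bullet}^Tz'+W^Tz''=0\ \text{ for some } z,\ z'>0,\ z''>0.
\end{equation}
Here $\alpha$ indexes the active inequalities, and the rows of $W$ are the gradients of the active pieces of $g$. They also settled three related problems, each containing one $C^1$ strictly convex loss. Two features make (\ref{eq:MS}) useful: the function enters through a finite matrix that does not depend on the constraints, and the conditions can be checked by linear programming.

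Subsequent work covers more functions. It includes piecewise linear-quadratic regularizers \cite{BLN}, the group norm \cite{FNT}, and the nuclear norm \cite{HP}. The most general criteria we know are those for gauges \cite{HKS}, for continuous convex functions \cite{FNP}, and for composite regularizers \cite{NPVV}. They require a Lagrange multiplier, and then ask that $N(A)$ meet a certain radial cone only at the origin. This is a condition on primal vectors. The cone has to be computed for each function and need not be closed, so these criteria do not by themselves give a finite test.

This paper shows that both features of (\ref{eq:MS}) survive when ``affine'' is replaced by ``real analytic'' and ``convex'' by ``quasiconvex'', in the objective and in any number of constraints (Theorem~\ref{thm:main}). The only change is that the rows of $W$ come in blocks, and the multipliers must decrease rapidly within each block. All four problems of \cite{MS} are included. For piecewise polynomial data we also prove that uniqueness can be decided in polynomial time without forming $W$ (Theorem~\ref{thm:poly}), and we find the best exponent in the error bound at a unique solution (Proposition~\ref{prop:growth}).

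To our knowledge, the finiteness of $W$ (Theorem~\ref{thm:cone}) and its arithmetic counterpart (Lemma~\ref{lem:height}) are new. The tools that turn them into criteria are borrowed. The reduction to descent cones is standard \cite{CRPW}, as are lexicographic descriptions of convex sets by possibly infinitely many inequalities \cite{MLS}. Building multipliers in stages is the idea of facial reduction \cite{BBZ,BW}, and collecting the stages in one system follows Ramana \cite{Ramana}. The rounding step of our algorithm follows Gr\"otschel, Lov\'asz and Schrijver \cite{GLS}.

Section~\ref{sec:prelim} introduces the function class. Section~\ref{sec:main} describes its descent cones and proves the uniqueness conditions. Section~\ref{sec:app} gives applications and examples, Section~\ref{sec:verify} treats verification, and Section~\ref{sec:concl} concludes.

{\it Notation}. We write $N(A)$ and $R(A)$ for the null space and range of $A$, $C_{\alpha\bullet}$ for the rows of $C$ indexed by $\alpha$, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $t_+:=\max(t,0)$. The relation $z\lex0$ means that $z=0$ or the first nonzero entry of $z$ is negative.

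\section{Preliminary: Piecewise Analytic Functions}\label{sec:prelim}

A function $g:\R^N\to\R$ is {\em quasiconvex} if its sublevel sets are convex. It is {\em piecewise analytic at $x^*$} if, on some neighborhood of $x^*$, it is continuous and agrees at each point with one of finitely many real analytic functions, called its {\em pieces}. It is {\em piecewise polynomial} if this holds on all of $\R^N$ with polynomial pieces. Nothing is assumed about the regions on which the pieces are selected. The class is closed under sums, products, maxima, minima and composition. It contains all PA functions, as well as the Huber, squared hinge, logistic and Poisson losses.

The {\em descent cone} of a quasiconvex $g$ at $x^*$ is
\[
\D(g):=\{v\in\R^N \mid g(x^*+tv)\le g(x^*)\text{ for some }t>0\}.
\]
It is a convex cone containing $0$, and the inequality persists for all smaller $t>0$. A {\em lexicographic representation} of a cone $\D$ is a finite, possibly empty, family of matrices $W_1,\dots,W_\nu$, called {\em blocks}, such that
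\[
\D=\{v \mid W_kv\lex0,\ k=1,\dots,\nu\}.
\]
For a convex PA function, the gradients of the active pieces in its max-formulation serve as blocks with one row each.

\begin{example}\label{ex:basic}
The function $g(x)=x_1+(x_2+x_3^2)_+^2$ is convex. Its two pieces meet along a curved surface, and one of them is not convex on any neighborhood of $x^*=0$. Its descent cone is $\{v_1<0\}\cup\{v_1=0,\ v_2<0\}\cup\{0\}$, with the two blocks $\mathrm{diag}(1,1,\pm1)$.
\end{example}

The losses in \cite{MS} need not be analytic. The next lemma lets us include them.

\begin{lemma}\label{lem:loss}
Let $g(x)=f(Ex-b)+h(x)$, where $f$ is $C^1$ and strictly convex, and $h$ is convex and piecewise analytic at $x^*$. Then $\D(g)=\D(\tilde g)$ for the convex piecewise analytic function
\[
\tilde g(x):=\nabla f(Ex^*-b)^TE(x-x^*)+\|E(x-x^*)\|^2+h(x).
\]
\end{lemma}

\begin{proof}
The two functions have the same directional derivative at $x^*$ in any direction $v$. If it is nonzero, its sign decides membership in both cones. If it is zero, then $v$ lies in the descent cone exactly when the function is constant on an initial segment of the ray $x^*+tv$. A sum of convex functions is affine on a segment only if each summand is. So for both functions this happens exactly when $Ev=0$ and $h$ is constant on such a segment.
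\end{proof}

We call $g$ {\em admissible at $x^*$} if it is quasiconvex and piecewise analytic at $x^*$, or if it has the form in Lemma~\ref{lem:loss}.

\section{Unique Optimal Solution to Problems Involving Piecewise Analytic Functions}\label{sec:main}

We study the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ g_0(x)\quad\text{subject to}\quad Ax=y,\quad Cx\ge d,\quad g_j(x)\le0,\ \ j=1,\dots,r,
\end{equation}
where $A\in\R^{m\times N}$. Throughout, $x^*$ is a feasible point at which every $g_j$ is admissible, and
\[
\alpha:=\{i\mid (Cx^*-d)_i=0\},\qquad \mathcal J:=\{0\}\cup\{j\ge1\mid g_j(x^*)=0\}.
\]
We do not assume that $x^*$ is optimal. It is the unique minimizer if $g_0(x)>g_0(x^*)$ for every other feasible $x$.

\subsection{Structure of the Descent Cone}\label{sec:cone}

Let $g$ be quasiconvex and piecewise analytic at $x^*$. Put $\D:=\D(g)$ and
\[
\varphi(v):=\big(g(x^*+v)-g(x^*)\big)_+ .
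\]
Then $\varphi$ is quasiconvex, and $v\in\D$ if and only if $\varphi(tv)=0$ for some $t>0$. Near $0$, the function $\varphi$ agrees at each point with one of finitely many analytic functions $\varphi_1,\dots,\varphi_\ell$. By continuity we may discard those with $\varphi_i(0)\ne0$.

For a subspace $L$, let $I(L)$ be the set of $i$ such that $\varphi_i$ does not vanish identically on $L$ near $0$. For $i\in I(L)$, Taylor expansion gives
\[
\varphi_i(v)=P_i(v)+O(\|v\|^{n_i+1}),\qquad v\in L,
\]
where $P_i$ is a nonzero homogeneous polynomial on $L$ of degree $n_i\ge1$. Both depend on $L$. The {\em invariance space}
\[
R_i(L):=\{w\in L\mid P_i(v+sw)=P_i(v)\ \ \forall\, v\in L,\ s\in\R\}=\{w\in L\mid w^T\nabla P_i\equiv0\text{ on }L\}
\]
is a proper subspace of $L$, found by solving linear equations in the Taylor coefficients of $\varphi_i$. The following lemma is the key step.

\begin{lemma}\label{lem:key}
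Every boundary point of $\D\cap L$ relative to $L$ lies in $R_i(L)$ for some $i\in I(L)$.
\end{lemma}

\begin{proof}
We work in $L$ and write $I:=I(L)$. If $I$ is empty, then $\D\cap L=L$ has no boundary. So let $I\neq\emptyset$, and suppose that a boundary point $w$ lies in no $R_i(L)$. Since $\D\cap L$ is a convex cone, there is a nonzero $a\in L$ with $a^Tw=0$ and $a^Tu\le0$ for all $u\in\D\cap L$.

The polynomials $w^T\nabla P_i$, $i\in I$, are nonzero, so we can choose $v\in L$ with $a^Tv>0$ at which none of them vanishes. Each $s\mapsto P_i(v+sw)$ is then a nonconstant polynomial, and hence
\begin{equation}\label{eq:blowup}
\min_{i\in I}|P_i(v+sw)|\to\infty\quad\text{as }s\to\infty.
\end{equation}
After replacing $v$ by $v+s_0w$ with $s_0$ large, the ray $\{v+sw\mid s\ge0\}$ lies in the open set
\[
\{u\in L\mid a^Tu>0,\ \ P_i(u)\ne0\ \ \forall\, i\in I\}.
\]
Let $U$ be the connected component of this set that contains the ray.

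We claim that there is an integer $n$ such that, for every $u\in U$ and all small $t>0$, we have $\varphi(tu)=\varphi_i(tu)$ for some $i\in I$ with $n_i=n$. Let $\mathcal B\subset U$ be a closed ball. For small $t_0>0$, each ratio $|\varphi_i(tu)|/t^{n_i}$, $i\in I$, lies between two positive constants on $(0,t_0]\times\mathcal B$. Decreasing $t_0$, we may assume that $\varphi_i(tu)\ne\varphi_j(tu)$ on this set whenever $n_i\ne n_j$. Also $\varphi(tu)>0$ there, because $a^Tu>0$ implies $u\notin\D$. Consequently, the finitely many sets
\[
\{(t,u)\in(0,t_0]\times\mathcal B\mid \varphi(tu)=\varphi_i(tu)\text{ for some }i\in I\text{ with }n_i=n\},\qquad n\in\{n_i\mid i\in I\},
\]
are relatively closed, disjoint, and cover the connected set $(0,t_0]\times\mathcal B$. One of them is therefore the whole set. The corresponding $n$ is the order of vanishing of $t\mapsto\varphi(tu)$ for every $u\in\mathcal B$. This order is locally constant on $U$, hence constant, and the claim follows.

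Now fix such a ball $\mathcal B$ centered at $v$. There are $M,t_0>0$ with $\varphi(tu)\le Mt^n$ for $u\in\mathcal B$ and $0<t\le t_0$. Let $s>0$. Since $w$ lies in the closure of $\D\cap L$, there is $w'\in\D\cap L$ such that $u:=v+s(w-w')\in\mathcal B$. The point $t(v+sw)$ is the midpoint of $2tu$ and $2tsw'$, and $\varphi(2tsw')=0$ for small $t$. By quasiconvexity,
\[
\varphi\big(t(v+sw)\big)\le\varphi(2tu)\le2^nMt^n\quad\text{for all small }t>0.
\]
Dividing by $t^n$, letting $t\downarrow0$ and using the claim, we obtain $\min_{i\in I}|P_i(v+sw)|\le2^nM$. This bound does not depend on $s$, which contradicts (\ref{eq:blowup}).
\end{proof}

\begin{lemma}\label{lem:three}
For every subspace $L$, one of the following holds:
\begin{itemize}
\item[(a)] $\D\cap L=L$;
\item[(b)] $\D\cap L$ has empty interior in $L$ and is contained in some $R_i(L)$;
\item[(c)] the closure of $\D\cap L$ is a polyhedral cone other than $L$ with nonempty interior in $L$, and the span of each of its facets is some $R_i(L)$.
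\end{itemize}
\end{lemma}

\begin{proof}
A convex set covered by finitely many subspaces lies in one of them. If $\D\cap L$ has empty interior in $L$, then all its points are boundary points, and Lemma~\ref{lem:key} gives (b).

Suppose that $\D\cap L\ne L$ has nonempty interior, and let $T\neq L$ be its closure. Enlarge each $R_i(L)$ to a hyperplane of $L$. By Lemma~\ref{lem:key}, each open chamber of this arrangement misses the boundary of $T$, so it lies in $T$ or is disjoint from $T$. Since $T$ is the closure of its interior, it is a finite union of closed chambers. Being a convex cone, it is finitely generated and thus polyhedral. Each facet is a convex subset of the boundary, so it lies in one proper subspace $R_i(L)$, which must be its span.
\end{proof}

\begin{theorem}\label{thm:cone}
The descent cone of a function admissible at $x^*$ has a lexicographic representation whose blocks have at most $N$ rows each. Conversely, every cone with a lexicographic representation is the descent cone of a convex piecewise polynomial function.
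\end{theorem}

\begin{proof}
By Lemma~\ref{lem:loss}, we may assume that $g$ is quasiconvex and piecewise analytic at $x^*$. We show by induction on $\dim L$ that $\D\cap L=\{v\in L\mid W_kv\lex0\ \forall\, k\}$ for finitely many blocks with at most $\dim L$ rows each. We follow the cases of Lemma~\ref{lem:three}.

In case (a), which includes $L=\{0\}$, no block is needed. In case (b), take the blocks for $R_i(L)$, together with the one-row blocks $\pm b^T$, where $b$ runs over a basis of $L\cap R_i(L)^\perp$.

In case (c), let $H$ run over the spans of the facets, with outer normals $a_H\in L$. A convex set contains the interior of its closure. Hence a vector $v\in L$ lies in $\D$ if and only if, for every $H$, either $a_H^Tv<0$ or $v\in\D\cap H$. It therefore suffices to take, for every $H$, the block $a_H^T$ and the blocks $\left[\begin{smallmatrix}a_H^T\\ W'\end{smallmatrix}\right]$, where $W'$ runs over the blocks for $H$. This completes the induction.

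For the converse, let $x^*=0$ and consider a block $W_k$ with rows $w_1^T,\dots,w_n^T$. Define
\[
h_n(x):=w_n^Tx,\qquad h_s(x):=w_s^Tx+\big(h_{s+1}(x)\big)_+^2\quad(s<n).
\]
These functions are convex and piecewise polynomial, and $h_s(tv)=tw_s^Tv+O(t^2)$. If $s<n$ and $w_s^Tv=0$, then $h_s(tv)\le0$ is equivalent to $h_{s+1}(tv)\le0$. Hence $\D(h_1)=\{v\mid W_kv\lex0\}$. The maximum of $0$ and the functions $h_1$ of all the blocks has the required descent cone.
\end{proof}

\begin{remark}
The proof is a finite procedure. The subspaces it visits are obtained from $\R^N$ by repeating the operations $L\mapsto R_i(L)$. They can be listed from Taylor coefficients, without knowing where each piece is selected. Testing one vector of each chamber for membership in $\D$ then identifies the case and the facets. In case (b), one computes the cones $\D\cap R_i(L)$ recursively and keeps one that contains the others.
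\end{remark}

\subsection{Necessary and Sufficient Uniqueness Conditions}

We first dualize a lexicographic system. For $\theta\in(0,1]$, call a vector $z$ {\em $\theta$-graded} if $z>0$ and $z_{s+1}\le\theta z_s$ for all $s$. A scalar is $\theta$-graded exactly when it is positive.

\begin{lemma}\label{lem:dual}
Let $W\in\R^{\rho\times N}$ be obtained by stacking blocks $W_1,\dots,W_\nu$. The following are equivalent:
\begin{itemize}
\item[(a)] If $Av=0$ and $W_kv\lex0$ for all $k$, then $Wv=0$;
\item[(b)] For every $\theta\in(0,1]$, there exist $z\in\R^m$ and $\theta$-graded $z_1,\dots,z_\nu$ with $A^Tz+\sum_kW_k^Tz_k=0$;
\item[(c)] With $\zeta^0:=0$, the following linear system in $u^t\in\R^m$ and $\zeta^t\in\R^\rho$, $t=1,\dots,\rho$, is solvable:
\begin{equation}\label{eq:LP}
\begin{gathered}
A^Tu^t+W^T\zeta^t=0,\qquad \zeta^t\ge0,\qquad \zeta^\rho\ge\mathbf 1,\\
\zeta^t_i\le\zeta^{t-1}_{i-1}\quad\text{whenever row $i$ is not the first row of its block.}
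\end{gathered}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(c)$\Rightarrow$(b). Take $z=\sum_t\theta^tu^t$, and split $\sum_t\theta^t\zeta^t$ according to the blocks.

(b)$\Rightarrow$(a). Let $v$ satisfy the hypothesis of (a). If $W_kv\ne0$ and its first nonzero entry has index $s$, then every $\theta$-graded $z_k$ satisfies
\[
z_k^TW_kv\le(z_k)_s\big((W_kv)_s+\theta\|W_kv\|_1\big).
\]
For small $\theta$ this is negative for all such $k$. Since (b) gives $\sum_kz_k^TW_kv=0$, there is no such $k$.

(a)$\Rightarrow$(c). We construct $\zeta^t$ so that its support is an initial segment of each block and grows strictly until it contains every row. Let $S$ be the support of $\zeta^{t-1}$. If $S$ contains every row, take $\zeta^t=c\,\zeta^{t-1}$ with a small $c>0$. Otherwise, let $S'$ consist of the first row outside $S$ in each block that has one. By (a), the system
\[
Av=0,\qquad W_{S\bullet}v=0,\qquad W_{S'\bullet}v<0
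\]
has no solution. Motzkin's transposition theorem gives $\xi$ supported in $S\cup S'$, with $0\ne\xi_{S'}\ge0$ and $W^T\xi\in R(A^T)$. Put $\zeta^t:=c\,(\xi+\kappa\zeta^{t-1})$, where $\kappa$ is large enough to make this vector positive on $S$. If $i\in S\cup S'$ is not the first row of its block, then $i-1\in S$. So the inequalities $\zeta^t_i\le\zeta^{t-1}_{i-1}$ hold for small $c>0$. After $\rho$ steps we have $\zeta^\rho>0$, and a common rescaling gives (\ref{eq:LP}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $x^*$ be a feasible point of (\ref{eq:P}) at which $g_0,\dots,g_r$ are admissible. Let $W_1,\dots,W_\nu$ be all the blocks that Theorem~\ref{thm:cone} assigns to the functions $g_j$, $j\in\mathcal J$; those of $g_j$ depend only on $g_j$ and $x^*$. Then $x^*$ is the unique minimizer of (\ref{eq:P}) if and only if both of the following hold:
\begin{itemize}
\item[(i)] $\{v\mid Av=0,\ C_{\alpha\bullet}v=0,\ W_kv=0\ \ \forall\,k\}=\{0\}$;
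\item[(ii)] For every $\theta\in(0,1]$, there exist $z\in\R^m$, $z'>0$ and $\theta$-graded $z_1,\dots,z_\nu$ such that
\[
A^Tz-C_{\alpha\bullet}^Tz'+\sum_{k=1}^\nu W_k^Tz_k=0.
\]
\end{itemize}
Condition (ii) is equivalent to solvability of the single linear system (\ref{eq:LP}), in which the rows of $-C_{\alpha\bullet}$ are added as one-row blocks.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the set of $v$ with $Av=0$, $C_{\alpha\bullet}v\ge0$ and $v\in\D(g_j)$ for all $j\in\mathcal J$. If $x\ne x^*$ is feasible and $g_0(x)\le g_0(x^*)$, then $x-x^*\in\mathcal C$. Conversely, if $0\ne v\in\mathcal C$, then $x^*+tv$ is such a point for small $t>0$, because the inactive constraints are continuous at $x^*$. Thus $x^*$ is the unique minimizer if and only if $\mathcal C=\{0\}$.

Add the rows of $-C_{\alpha\bullet}$ as one-row blocks, and let $W$ stack all the blocks. By Theorem~\ref{thm:cone}, $\mathcal C$ consists of the $v\in N(A)$ that satisfy the lexicographic inequality of every block. It contains $N(A)\cap N(W)$. Hence $\mathcal C=\{0\}$ if and only if $N(A)\cap N(W)=\{0\}$ and statement (a) of Lemma~\ref{lem:dual} holds. The former is condition (i). By that lemma, the latter is equivalent to (ii) and to solvability of (\ref{eq:LP}).
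\end{proof}

\subsection{Comparison with Earlier Criteria}

When $r=0$ and $g_0$ is convex PA, each block has one row, $\theta$ plays no role, and Theorem~\ref{thm:main} is exactly (\ref{eq:MS}). The LASSO-like and the two denoising problems of \cite{MS} are also instances of (\ref{eq:P}), by Lemma~\ref{lem:loss}.

For a continuous convex $g$, it is shown in \cite{FNP} that a feasible $x^*$ uniquely minimizes $g$ over $\{Ax=y\}$ if and only if some $p\in\partial g(x^*)\cap R(A^T)$ satisfies
\[
N(A)\cap\mathrm{cone}\big((\partial g)^{-1}(p)-x^*\big)=\{0\}.
\]
The cone here is the descent cone of $x\mapsto g(x)-p^Tx$. Theorem~\ref{thm:cone} therefore gives a finite linear description of it for every convex piecewise analytic $g$. Theorem~\ref{thm:main} is moreover stated in dual variables, and it applies to quasiconvex functions and to problems without a Lagrange multiplier. On the other hand, \cite{FNP} covers the group and nuclear norms at their nonsmooth points, which our theorem does not. Example~\ref{ex:lorentz} shows that a finite certificate of our form is impossible in that generality.

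The optimality theory without constraint qualifications in \cite{BBZ} is most explicit for faithfully convex functions, such as convex analytic ones. The descent cone of a convex analytic function is a subspace, together with an open half-space if the gradient is nonzero. Maxima of such functions are handled by intersection. That argument needs every piece to be convex, and it does not apply to Example~\ref{ex:basic}. Lemma~\ref{lem:key} uses only the quasiconvexity of the whole function.

\section{Applications and Examples}\label{sec:app}

\subsection{Basis Pursuit Denoising with Several Noise Constraints}

Let $g$ be convex PA, and let the rows of $W$ be the gradients of its active pieces at $x^*$. For $C^1$ strictly convex $f_j:\R^{m_j}\to\R$, consider
\begin{equation}\label{eq:BPDN}
\min\ g(x)\quad\text{subject to}\quad Cx\ge d,\quad f_j(A_jx-y_j)\le\varepsilon_j,\ \ j=1,\dots,r.
\end{equation}
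The case $r=1$ is treated in \cite{MS}. Let $J$ index the noise constraints that are active at $x^*$, and put $p_j:=\nabla f_j(A_jx^*-y_j)$.

\begin{corollary}
A feasible $x^*$ is the unique minimizer of (\ref{eq:BPDN}) if and only if both of the following hold:
\begin{itemize}
\item[(a)] $\{v\mid C_{\alpha\bullet}v=0,\ Wv=0,\ A_jv=0\ \ \forall\,j\in J\}=\{0\}$;
\item[(b)] For every $\theta>0$, there exist $z'>0$, $z''>0$, numbers $\lambda_j>0$ and vectors $u_j$ with $\|u_j\|_1\le\theta$ such that $\sum_{j\in J}\lambda_jA_j^T(p_j+u_j)-C_{\alpha\bullet}^Tz'+W^Tz''=0$.
\end{itemize}
\end{corollary}

\begin{proof}
The descent cone of the $j$th constraint is $\{p_j^TA_jv<0\}\cup N(A_j)$. It has the $2m_j$ blocks $\left[\begin{smallmatrix}p_j^TA_j\\ \pm e_i^TA_j\end{smallmatrix}\right]$, so (a) is condition (i) of Theorem~\ref{thm:main}. Any $\theta$-graded multipliers on these blocks contribute $\lambda_jA_j^T(p_j+u_j)$, where $\lambda_j$ is the sum of their first entries and $\|u_j\|_1\le\theta$. Conversely, such a term with $\|u_j\|_1\le\theta/(4m_j)$ arises from the $\theta$-graded multipliers $\lambda_j\big(\frac1{2m_j},\ \frac\theta{4m_j}\pm\frac{(u_j)_i}2\big)$. Hence (b) is equivalent to (ii).
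\end{proof}

\subsection{Examples on the Conditions and the Hypotheses}

\begin{example}[No Lagrange multiplier]
Let $N\ge2$, and minimize $-x_N$ subject to $-x_1\ge0$ and $x_{j+1}^2-x_j\le0$ for $j<N$. The origin is the only feasible point. It has no Lagrange multiplier, since $e_N$ is not in the span of the constraint gradients. The objective has the block $-e_N^T$, and constraint $j$ has the blocks $\left[\begin{smallmatrix}-e_j^T\\ \pm e_{j+1}^T\end{smallmatrix}\right]$. Put $t=\theta/3$. Condition (ii) holds with $z'=2t$, the multiplier $2t^N$ for the objective, and the multipliers $(t^j,(2\pm1)t^{j+1})$ for constraint $j$.
\end{example}

\begin{example}[The grading is needed]
Minimize $x_2$ subject to $x_1-x_2\ge0$ and $x_1+x_2^2\le0$, and let $x^*=0$. The blocks are $e_2^T$ and $\mathrm{diag}(1,\pm1)$. Condition (i) holds. The equation in (ii) has the positive solution given by $z'=2$ and the block multipliers $1$, $(1,1)$ and $(1,4)$. Yet $x^*$ is not even optimal, since $(-t,-2t)$ is feasible for small $t>0$.
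\end{example}

\begin{example}[Analyticity is needed]\label{ex:lorentz}
Let $\beta$ be a $C^\infty$ convex function that vanishes on $(-\infty,0]$ and is positive elsewhere. The convex functions
\[
\sqrt{x_1^2+x_2^2}-x_3\qquad\text{and}\qquad\int_0^{2\pi}\beta(x_1\cos s+x_2\sin s-x_3)\,ds
\]
are semialgebraic and $C^\infty$, respectively. Both have the second-order cone as their descent cone at $0$. Suppose that, for one of them as the objective, some finite family of blocks made the criterion of Theorem~\ref{thm:main} valid for all $A$ and $C$. Choosing $N(A)=\R v$, $C=v^T$ and $y=0$, $d=0$ for each $v\ne0$, we see from Lemma~\ref{lem:dual} that the family would represent the descent cone. The second-order cone would then be the closure of a finite union of cones defined by linear equations and strict linear inequalities, and hence polyhedral. This is false.
\end{example}

\subsection{An Error Bound at a Unique Solution}

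Suppose that all the $g_j$ are quasiconvex and piecewise polynomial, with pieces of degree at most $\delta$, where $\delta\ge1$. Define the residual
\begin{equation}\label{eq:psi}
\psi(v):=\max\Big\{0,\ g_0(x^*+v)-g_0(x^*),\ \max_{j\ge1}g_j(x^*+v),\ \max_i\big(d-C(x^*+v)\big)_i,\ \|Av\|_\infty\Big\}.
\end{equation}
It is quasiconvex and piecewise polynomial with the same degree bound. The point $x^*$ is the unique minimizer if and only if $0$ is the only zero of $\psi$. Along a segment, $\psi$ switches between distinct polynomials only finitely often. So on a convex set it inherits any common Lipschitz constant of its pieces.

For PA data, a unique solution is a sharp minimum. The next result is the counterpart in higher degree.

\begin{proposition}\label{prop:growth}
The point $x^*$ is the unique minimizer if and only if there is $c>0$ such that $\psi(v)\ge c\|v\|^{\delta^N}$ for $\|v\|\le1$. The exponent cannot be lowered in general.
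\end{proposition}

\begin{proof}
The ``if'' part is clear. For the ``only if'' part, we prove the bound by induction on $N$ for every nonnegative quasiconvex piecewise polynomial $\psi$ of degree at most $\delta$ whose only zero is $0$. The case $N=0$ is trivial. Below, $M$ denotes constants depending only on $\psi$.

Let $\K_\eta:=\{v\mid \|v\|\le1,\ \psi(v)\le\eta\}$ for $0<\eta\le1$. Let $\ell$ be the number of nonzero pieces, and fix a unit vector $e$ at which none of their top-degree forms vanishes. Suppose that $\K_\eta$ contains a ball of radius $\varrho\le1$. Then it contains $\ell\delta+1$ nonzero points on a line parallel to $e$, spaced $\varrho/(\ell\delta+1)$ apart. One nonzero piece, of some degree $k\le\delta$, agrees with $\psi$ at $\delta+1$ of them. Its $k$th divided difference along the line is the value of its top-degree form at $e$, and is at most $M\eta/\varrho^k$ in modulus. Hence $\varrho\le M\eta^{1/\delta}$. By John's theorem, and since $0\in\K_\eta$, there is a unit vector $a(\eta)$ with $|a(\eta)^Tv|\le M\eta^{1/\delta}$ on $\K_\eta$.

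We next make this vector independent of $\eta$. The function $\psi$ is semialgebraic, since it equals a single piece on each connected set where the differences of the pieces have constant signs. By semialgebraic choice and Puiseux's theorem \cite{BCR}, we may take
\[
a(\eta)=\sum_{k=0}^{n-1}a_k\eta^{k/n}+O(\eta)
\]
for some $n\ge1$, with $\|a_0\|=1$. Solve the Vandermonde system $\sum_{j=1}^n\beta_j=1$, $\sum_{j=1}^n\beta_jj^k=0$ for $0<k<n$. Then $a_0=\sum_j\beta_j\,a(j^n\eta)+O(\eta)$. Since $\K_\eta\subseteq\K_{j^n\eta}$, we obtain $|a_0^Tv|\le M\psi(v)^{1/\delta}$ for $\|v\|\le1$.

Let $v'$ be the projection of $v$ onto $a_0^\perp$. Both $\|v-v'\|$ and $\psi(v')$ are at most $M\psi(v)^{1/\delta}$. The induction hypothesis on $a_0^\perp$ gives $\|v'\|\le M\psi(v')^{1/\delta^{N-1}}$, and the bound follows.

Finally, minimize $|x_1|^\delta$ subject to $|x_{j+1}|^\delta-x_j\le0$ for $j<N$. The unique solution is $0$. At $v_j=t^{\delta^{N-j}}$ we have $\psi(v)=t^{\delta^N}$ and $\|v\|\ge t$.
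\end{proof}

Chains of this kind are the standard examples for {\L}ojasiewicz exponents. For maxima of polynomials with no convexity assumption, Koll\'ar \cite{Kollar} proves the bound with the larger exponent $\binom{N-1}{\lfloor(N-1)/2\rfloor}\delta^N$.

\section{Verification of Solution Uniqueness in Polynomial Time}\label{sec:verify}

Once the blocks are known, Theorem~\ref{thm:main} requires one rank computation and one linear program. The number of blocks can be exponential, as is already observed in \cite{MS} for the $\ell_1$-norm. We now show that for piecewise polynomial data the blocks need not be formed.

\begin{theorem}\label{thm:poly}
Let $A,C,d,y$ and the feasible point $x^*$ be rational, and let $g_0,\dots,g_r$ be quasiconvex and piecewise polynomial. Suppose that every piece has the form $\Phi/q$, where $q$ is an integer in $[1,2^\tau]$ and $\Phi$ is an integer polynomial of degree at most $\delta$ whose coefficients have absolute sum at most $2^\tau$. Let $\sigma$ be the sum of $N+r+\delta+\tau$ and the encoding length of $(A,C,d,y,x^*)$.
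\begin{itemize}
\item[(i)] If $x^*$ is not the unique minimizer of (\ref{eq:P}), then there is a rational feasible $x\ne x^*$ with $g_0(x)\le g_0(x^*)$ whose encoding length is polynomial in $\sigma$.
\item[(ii)] Given $(A,C,d,y,x^*,\delta,\tau)$ and oracles for the values of the $g_j$ at rational points, a deterministic algorithm decides whether $x^*$ is the unique minimizer, in time polynomial in $\sigma$. If it is not, the algorithm returns a point as in (i).
\end{itemize}
\end{theorem}

We work with the residual $\psi$ of (\ref{eq:psi}) and its descent cone $\D$ at $0$, to which Section~\ref{sec:cone} applies. Clearing the denominators of the data, we can compute an integer $B$ of polynomial length with the following property. Every piece of $\psi$ is $\Phi/q$, where $q$ is an integer in $[1,B]$ and $\Phi$ is an integer polynomial of degree at most $\delta$ whose coefficients have absolute sum at most $B$.

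The {\em height} $\mathrm{ht}(L)$ of a rational subspace $L$ is the covolume of the lattice $\Z^N\cap L$ in $L$.

\begin{lemma}\label{lem:height}
Suppose that $\D\ne\{0\}$. The span of $\D$, and the span of each facet of its closure, are rational subspaces of height at most $H_0:=(BN)^N$.
\end{lemma}

\begin{proof}
First let $L$ be any subspace, and suppose that $M=R_i(L)$ is a hyperplane of $L$. We claim that
\begin{equation}\label{eq:gap}
\mathrm{dist}(b,M)\ge1/B\qquad\text{for all }b\in(\Z^N\cap L)\setminus M.
\end{equation}
Up to a constant factor, $P_i$ is the restriction to $L$ of a homogeneous part $\Phi_n$, $n\ge1$, of one of the polynomials $\Phi$. It is nonzero on $L=M+\R b$ and invariant under $M$, so $\Phi_n(b)$ is a nonzero integer. If $b'$ is the component of $b$ orthogonal to $M$, then
\[
1\le|\Phi_n(b)|=|\Phi_n(b')|\le B\|b'\|^n,
\]
which proves the claim.

Inequality (\ref{eq:gap}) also holds for $L=\R^N$ and $M=\mathrm{span}\,\D$. Indeed, let $b\in\Z^N\setminus M$, and apply Lemma~\ref{lem:three} to $L':=M+\R b$. Case (b) holds, so the hyperplane $M$ of $L'$ equals some $R_i(L')$, and the claim applies to $L'$.

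Now let $M\subsetneq L$ be any pair that satisfies (\ref{eq:gap}), with $L$ rational, and put $k:=\dim L-\dim M$. The orthogonal projection $\Lambda$ of $\Z^N\cap L$ onto $L\cap M^\perp$ spans that space, and its nonzero vectors have length at least $1/B$. So $\Lambda$ is a lattice of rank $k$. The kernel $\Z^N\cap M$ of the projection then has rank $\dim M$. Thus $M$ is rational, and $\mathrm{ht}(L)=\mathrm{ht}(M)\det\Lambda$. Minkowski's theorem gives $1/B\le\sqrt k\,(\det\Lambda)^{1/k}$, whence
\[
\mathrm{ht}(M)\le(BN)^k\,\mathrm{ht}(L).
\]
Since $\mathrm{ht}(\R^N)=1$, the span of $\D$ is rational of height at most $(BN)^{N-\dim\D}$. By case (c) of Lemma~\ref{lem:three}, the span of a facet satisfies (\ref{eq:gap}) within $\mathrm{span}\,\D$, which costs one more factor $BN$.
\end{proof}

\begin{lemma}\label{lem:witness}
Put $V:=N!\,H_0^N$, $Q:=BV^\delta$ and
\[
\mathcal W:=\{v\in\Z^N\mid\|v\|_\infty\le V,\ \psi(v/Q)=0\}.
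\]
Then $x^*$ is the unique minimizer if and only if $\mathcal W=\{0\}$.
\end{lemma}

\begin{proof}
The ``only if'' part is clear. For the ``if'' part, suppose that $\D\ne\{0\}$. A rational subspace of height at most $H_0$ is defined by integer equations with coefficients at most $H_0$ in modulus. Indeed, one can use equations whose coefficients are signed maximal minors of a lattice basis, and these are bounded by the Cauchy--Binet formula. By Lemmas~\ref{lem:three} and \ref{lem:height}, the relative interior of $\D$ is therefore $\{v\mid Ev=0,\ Fv<0\}$ for possibly empty integer matrices $E,F$ with entries at most $H_0$ in modulus. For some $i$ and some sign, the system
\[
Ev=0,\qquad Fv\le-\mathbf 1,\qquad\pm v_i\ge1
\]
is solvable. Cramer's rule, applied to a minimal face, gives a nonzero integer $v\in\D$ with $\|v\|_\infty\le V$.

The set $\{t\ge0\mid\psi(tv)=0\}$ is a closed interval with right end $t^*\in(0,\infty]$. If $t^*<\infty$, then some piece $\Phi/q$ agrees with $\psi(tv)>0$ along a sequence $t\downarrow t^*$. So $t^*$ is a positive root of the nonzero integer polynomial $t\mapsto\Phi(tv)$, whose coefficients have absolute sum at most $Q$. Comparing its lowest nonzero term with the others gives $t^*\ge1/Q$. Hence $v\in\mathcal W$.
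\end{proof}

The algorithm uses two results from \cite{GLS}.
\begin{itemize}
\item[(G1)] (Sections 4.3--4.4 and Theorem 4.6.1.) Let a convex body $\K\subset\R^k$ be given by a membership oracle and by the radii of two balls about $0$, one inside $\K$ and one containing it. One can compute in oracle-polynomial time a rational $u_0$ and a rational positive definite $S$ such that
\[
u_0+\frac{\mathcal E}{(k+1)\sqrt k}\subseteq\K\subseteq u_0+\mathcal E,\qquad\mathcal E:=\{u\mid u^TS^{-1}u\le1\}.
\]
\item[(G2)] (Theorem 5.3.19, due to Lenstra, Lenstra and Lov\'asz.) Given $c\in\mathbb Q^k$ and a rational $\epsilon\in(0,1)$, one can compute in polynomial time $a\in\Z^k$ and an integer $\mu$ with $1\le\mu\le2^{k(k+1)/4}\epsilon^{-k}$ and $\|\mu c-a\|_\infty\le\epsilon$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Statement (i) follows from Lemma~\ref{lem:witness}, with $x=x^*+v/Q$. For (ii), put
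\[
\epsilon:=\frac1{4NV},\qquad\omega:=\frac{\epsilon^N}{4\cdot2^{N^2}},\qquad G:=\frac{8N^4}\omega\in\Z.
\]
The algorithm maintains a subspace $L\supseteq\mathcal W$, defined by at most $N$ integer equations with coefficients at most $1/\omega$ in modulus. It starts with $L=\R^N$. If it reaches $L=\{0\}$, then $x^*$ is the unique minimizer by Lemma~\ref{lem:witness}.

Suppose that $k:=\dim L\ge1$. Choose a set $I$ of $k$ coordinates such that $v\mapsto v_I$ maps $L$ bijectively onto $\R^k$. Let $\Gamma$ be the matrix of the inverse map, and let $\gamma$ be the least common denominator of its entries. Both have polynomial length. Define
\[
\eta:=\frac1{2B(GQ\gamma)^\delta},\qquad\K:=\{u\in\R^k\mid\|u\|_\infty\le V,\ \psi(\Gamma u/Q)\le\eta\}.
\]
The set $\K$ is compact and convex, it contains $v_I$ for every $v\in\mathcal W$, and the oracles decide membership in it. Since $\psi(v)\le B\delta\|v\|_\infty$ for $\|v\|_\infty\le1$, it contains a ball about $0$ whose radius is a computable rational of polynomial length. Compute $u_0$ and $S$ by (G1). By symmetric Gaussian elimination, test whether $S-(\omega/(2N))^2I_k$ is positive semidefinite.

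{\em Case 1: it is.} Then $\K$ contains the ball of radius $\omega/(4N^3)=2N/G$ about $u_0$. Rounding $u_0$ to the grid $G^{-1}\Z^k$, and adding $e_1/G$ if the result is zero, gives a nonzero grid point $u\in\K$. The entries of $\Gamma u/Q$ have the common denominator $GQ\gamma$, so $\psi(\Gamma u/Q)$ is either $0$ or at least $2\eta$. Since $u\in\K$, it is $0$. The algorithm returns $x=x^*+\Gamma u/Q$.

{\em Case 2: it is not.} The elimination gives a rational $c$ with $\|c\|_\infty=1$ and $c^TSc\le(\omega/2)^2$. Since $0\in\K\subseteq u_0+\mathcal E$, we have $|c^Tu|\le\omega$ on $\K$. Apply (G2) to $c$ and $\epsilon$. Then $\mu\le1/(4\omega)$, $a\ne0$ and $\|a\|_\infty\le1/\omega$. Every $v\in\mathcal W$ satisfies
\[
|a^Tv_I|\le\mu\omega+\epsilon NV\le\tfrac12,
\]
so the integer $a^Tv_I$ is zero. We add the equation $a^Tv_I=0$ to those of $L$, which lowers $\dim L$ by one.

There are at most $N$ rounds. The bound on the coefficients is the same in every round, so each round takes polynomial time.
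\end{proof}

\begin{remark}
The theorem applies to all quasiconvex functions given by formulas in $+$, $-$, $\times$, $\max$ and $\min$ with rational constants, since $\delta$ and $\tau$ are then polynomial in the length of the formula. For convex PA data, the conclusion already follows from the theory of rational polyhedra in \cite{GLS}. For curved pieces, Lemma~\ref{lem:height} supplies the missing bound on the size of a witness. Quasiconvexity is assumed and not tested. Without it, deciding whether the origin is the unique minimizer of a quartic form is NP-hard \cite{MK}.
\end{remark}

\section{Conclusions}\label{sec:concl}

The rank and dual certificate criterion of Mousavi and Shen extends to all quasiconvex piecewise analytic problems once the multipliers are graded, and it needs no constraint qualification. The reason is that the descent cones in this class, although often not closed, have finite lexicographic descriptions. For rational piecewise polynomial data these cones also have small rational points, which makes uniqueness decidable in polynomial time.

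\end{document}
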